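# Relative coverage errors of iterated and accelerated bootstrap intervals without exponential moments

Claude

*Autonomous unpublished manuscript*

We study one-sided bootstrap confidence limits for the mean of a distribution with finite variance, when the nominal error probability $\alpha=1-\Phi(z)$ tends to zero and $z=o(n^{1/2})$. Suppose that the studentized mean is prepivoted a fixed number $j$ of times. We show that the true error probability is asymptotic to $\alpha$ for $z=o(n^{1/2-1/p})$, provided the $p$th absolute moment is finite and $2<p\le j+3$. We also find the leading term of the logarithmic relative error, which shows that the exponent is sharp. Under a finite fourth moment and for $z=o(n^{1/4})$, we treat the percentile, basic, BCa and ABC limits as well. For lognormal data, the lower BCa and ABC limits break down when $z$ is of order $\log n$, whereas the percentile limit lasts until $n^{1/6}$ and the $j$-fold percentile-$t$ limit at least until $n^{1/2-1/(j+3)}$.

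*Keywords:* acceleration constant; iterated bootstrap; moderate deviations; percentile-$t$ method; self-normalized sum

## 1. Introduction

Bootstrap confidence intervals are usually ranked by their absolute coverage error at a fixed level (Hall 1988; 1992). On that scale the percentile-$t$ method, the BCa method of Efron (1987) and the ABC method of DiCiccio and Efron (1992) have the same order of accuracy. All three improve on the percentile method, and iteration gains further orders (Beran 1987; Hall and Martin 1988). This ranking says little when the nominal error probability $\alpha=1-\Phi(z)$ is itself small, as in simultaneous inference. What matters then is the ratio of the true error probability to $\alpha$.

Hall (1990) studied relative errors of the bootstrap under exponential moments. Wood (2000) showed that without such moments the bootstrap distribution of the sample mean can fail very early. For the lognormal law $\exp\{\mathrm N(0,\tau^2)\}$ it fails at $(\log n)/(2\tau)$ standard deviations. He asked what this implies for the relative coverage error of bootstrap intervals, having listed the percentile, percentile-$t$, ABC and iterated types. The present paper answers that question for the mean, with iteration applied to the percentile-$t$ method.

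Coverage cannot be read off from results on the bootstrap distribution. Those results describe typical samples, whereas an interval with small $\alpha$ fails only on atypical ones. With heavy tails, a sample dominated by a few outliers may be far more probable than $\alpha$, so such samples cannot be discarded. For an iterated method this difficulty recurs at every level of resampling.

The closest earlier work is as follows. Shao (1999), Jing *et al.* (2003) and Wang (2005) obtained Cramér-type theorems for the studentized mean under power moments. Jing *et al.* also treated its bootstrap distribution, in ranges up to $o(n^{1/6})$. Robinson and Skovgaard (1998) bounded the probability that a bootstrap tail approximation is inaccurate.

For the error probability itself, Fan *et al.* (2007) proved that bootstrap-$t$ calibration is relatively accurate for $z=o(n^{1/4})$ when the data are bounded. Delaigle *et al.* (2011) allowed unbounded data, but computed the critical value from an independent sample and, under power moments, had an additive remainder of polynomial size. Liu and Shao (2014) reached the same range for false discovery rates, assuming either sub-Gaussian tails or six moments and a truncated bootstrap. These three papers stop at $z$ of order $n^{1/4}$ and do not consider iterated, BCa or ABC limits.

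Our main result, Theorem 2.1, covers any fixed number of iterations of the ordinary studentized bootstrap. Each iteration allows one more moment to be used, so that with enough moments the range of accuracy reaches $n^{1/2-\delta}$ for any given $\delta>0$. No smoothness of the distribution is assumed. Theorem 2.2 shows that the percentile and basic limits also escape Wood's breakdown. Theorem 2.3 shows that the BCa and ABC limits do not.

Examples are given in Section 3 and auxiliary results in Section 4. The theorems are proved in Section 5, and Section 6 discusses their scope.

## 2. Main results

Let $\mathscr X=(X_1,\dots,X_n)$ consist of independent copies of $X$. All our procedures are equivariant, so we take $EX=0$ and $EX^2=1$, and write $\gamma_l=EX^l$. Throughout, $\alpha$ depends on $n$ and
$$z=\Phi^{-1}(1-\alpha)\to\infty,\qquad \theta=z/\sqrt n\to0.$$
We consider lower confidence limits; upper limits follow on replacing $X$ by $-X$. A limit *misses* if it excludes the true mean. Bootstrap probabilities $P^*$ are exact, not simulated.

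For $v\in\mathbb R^n$ put
$$S=\sum v_i,\qquad V^2=\sum v_i^2,\qquad R=S/V,\qquad T=S\Big/\Big\{\sum(v_i-\bar v)^2\Big\}^{1/2},$$
with $0/0=0$. The studentized mean $T=R(1-R^2/n)^{-1/2}$ is an increasing function of $R$. With $v^*$ a resample from $v$, define the prepivoted $p$-values
$$p_0(v)=1-\Phi(R),\qquad p_{j+1}(v)=P^*\{p_j(v^*-\bar v)\le p_j(v)\}.$$
Thus $p_1$ gives the percentile-$t$ method and $p_2$ its double bootstrap version. By induction, $p_j$ is scale invariant and does not increase when a positive constant is added to every $v_i$. Hence $\{\mu:p_j(\mathscr X-\mu)>\alpha\}$ is a half-line. Its relative error probability is
$$\rho_j=P\{p_j(\mathscr X)\le\alpha\}/\alpha .$$

Two recursions describe $\rho_j$. Let $D$ be the derivation on polynomials in $\gamma_3,\gamma_4,\dots$ given by
$$D\gamma_l=\gamma_{l+1}-l\gamma_{l-1}-\tfrac12 l\gamma_3\gamma_l\qquad(\gamma_2=1),$$
and put $c_0=-\gamma_3/3$ and $c_{j+1}=-Dc_j$. Also put
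$$g_0(u)=u-\tfrac12u^2,\qquad \psi_j(u)=e^{g_j(u)}-1-u,\qquad g_{j+1}=g_j-\psi_j. \tag{2.1}$$
Finally, let $\varepsilon_p=nE\min(|\theta X|^p,|\theta X|)$, which is $o(z^2)$ for $p\ge3$.

**Theorem 2.1.** *Fix $j\ge0$.*

*(i) We have $|\log\rho_j|\le C_j\varepsilon_{j+3}+o(1)$, where $C_j$ depends only on $j$. This remains true if the law of $X$ depends on $n$, provided $X^2$ is uniformly integrable.*

*(ii) If $E|X|^{j+3}<\infty$, then*
$$\log\rho_j=\{c_j+o(1)\}\,\frac{z^{j+3}}{n^{(j+1)/2}}+o(1).$$

*(iii) If $E|X|^{j+3}=\infty$, then*
$$\log\rho_j=nE\psi_j(\theta X)+o(1+\varepsilon_{j+3}).$$

**Corollary 2.1.** *Let $2<p\le j+3$. If $E|X|^p<\infty$ and $z=o(n^{1/2-1/p})$, then $\rho_j\to1$.*

*Further, suppose that $N\to\infty$ means are tested, each from a sample of size $n$, by rejecting when $p_j\le\alpha_0/N$. If the standardized $p$th absolute moments are uniformly bounded and $\log N=o(n^{1-2/p})$, then the familywise error rate is at most $\alpha_0+o(1)$, whatever the dependence between the samples.*

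*Proof.* Use part (i), the bound $\varepsilon_{j+3}\le n\theta^pE|X|^p$ and Bonferroni's inequality. □

**Remark 2.1.** The constant $c_0$ is the known skewness term (Wang 2005). The next two are
$$c_1=\tfrac13(\gamma_4-3-\tfrac32\gamma_3^2),\qquad c_2=-\tfrac13(\gamma_5-5\gamma_3\gamma_4+5\gamma_3+\tfrac92\gamma_3^3).$$
The value of $c_1$ agrees with the highest power of $z$ in Hall's (1988) fixed-level expansion. In general $c_j$ is $(-1)^{j+1}\gamma_{j+3}/3$ plus a polynomial in lower moments. So the range $o(n^{1/2-1/(j+3)})$ cannot be enlarged for the class of bounded distributions. Section 3.3 shows that the restriction imposed by $p$ is also sharp.

**Remark 2.2.** The function $\psi_j$ vanishes to order $j+3$ at the origin. It measures how far $\prod e^{g_j(\theta X_i)}$ is from being a likelihood ratio. In this respect Theorem 2.1 resembles Mykland's (1999) result that the large deviations of a likelihood-like statistic are governed by the first Bartlett identity that fails.

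We turn to the other methods. Let $\hat G(x)=P^*(\bar X^*\le x)$, let $\hat\sigma^2=n^{-1}\sum(X_i-\bar X)^2$, and put
$$z_0=\Phi^{-1}\{\hat G(\bar X)\},\qquad a=\frac{\sum(X_i-\bar X)^3}{6\{\sum(X_i-\bar X)^2\}^{3/2}}.$$
The percentile limit is $\hat G^{-1}(\alpha)$. The basic limit, which inverts the approximation studied by Wood, is $2\bar X-\hat G^{-1}(1-\alpha)$. The BCa and ABC limits are
$$\hat G^{-1}\Big[\Phi\Big\{z_0-\frac{z-z_0}{1+a(z-z_0)}\Big\}\Big]\qquad\text{and}\qquad \bar X-\frac{\hat\sigma}{\sqrt n}\,\frac{z-a}{\{1+a(z-a)\}^2}.$$
We set them equal to $-\infty$ if $\hat\sigma=0$, or if $1+a(z-z_0)\le0$ or $1+a(z-a)\le0$, respectively. For each method, $\rho$ denotes the miss probability divided by $\alpha$.

**Theorem 2.2.** *Suppose that $EX^4<\infty$ and $z=o(n^{1/4})$. Then $\rho\sim\exp\{-\gamma_3z^3/(6\sqrt n)\}$ for the percentile limit, and $\rho\sim\exp\{-\gamma_3z^3/(2\sqrt n)\}$ for the basic limit.*

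Let $d=1$ for BCa and $d=2$ for ABC, and define
$$h(u)=\frac{z^2}2\Big\{1-\Big(1+\frac{u^3}{6z^2}\Big)^{-2d}\Big\},\qquad J_n(c)=nE\big[e^{ch(\theta X)};\ \theta X>1\big].$$

**Theorem 2.3.** *Suppose that $EX^4<\infty$ and $z=o(n^{1/4})$, and consider the BCa or ABC limit.*

*(i) If $J_n(c)\to0$ for some $c>1$, then $\rho\to1$.*

*(ii) If $J_n(c)\to\infty$ for some $c\in(0,1)$, then $\rho\to\infty$.*

**Corollary 2.2.** *Under the assumptions of Theorem 2.3, write $g(x)=-\log P(X>x)$. Suppose that one of the following holds as $x\to\infty$, and define $\lambda_n$ accordingly.*

*(a) $g(x)\sim\nu\log x$ with $\nu>4$, and $\lambda_n^2=(\nu-2)\log n$.*

*(b) $g(x)\sim b(\log x)^\nu$ with $b>0$, $\nu>1$, and $\lambda_n^2=2^{1-\nu}b(\log n)^\nu$.*

*(c) $g(x)\sim bx^\nu$ with $b>0$, $0<\nu<6/5$, and*
$$\lambda_n^{2+\nu/3}=2b\,6^{\nu/3}n^{\nu/2}\min_{\sigma>0}\frac{\sigma^{\nu/3}}{1-(1+\sigma)^{-2d}}.$$

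*Then $\rho\to1$ if $\limsup z/\lambda_n<1$, and $\rho\to\infty$ if $\liminf z/\lambda_n>1$.*

*Proof.* In cases (a) and (b), $\log\{nP(X>x)\}\sim-\lambda_n^2/2$ whenever $x=n^{1/2+o(1)}$. Since $h(z)\sim z^2/2$, the result follows from
$$e^{ch(z)}nP(X>\sqrt n)\le J_n(c)\le e^{cz^2/2}nP(X>\sqrt n/z).$$
In case (c), the substitution $\sigma=zx^3/(6n^{3/2})$ gives $\max_x h(\theta x)/(bx^\nu)=(z/\lambda_n)^{2+\nu/3}$. If $\limsup z/\lambda_n<1$, then for some $c>1$ and $b'<b$,
$$J_n(c)\le nE[e^{b'X^\nu};X>n^{1/4}]\to0.$$
If $\liminf z/\lambda_n>1$, use $J_n(c)\ge ne^{ch(\theta x)-g(x)}$ at the maximizer $x\asymp\sqrt n\,z^{-1/3}$. □

## 3. Examples

### 3.1. The lognormal case

For the standardized version of $\exp\{\mathrm N(0,\tau^2)\}$, Corollary 2.2(b) holds with $\nu=2$ and $b=1/(2\tau^2)$. Also $\gamma_3>0$, and $c_1=w^2(w-1)(2w+3)/6>0$ with $w=e^{\tau^2}$. The lower limits therefore break down as follows.

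| Method | Critical value of $z$ |
|---|---|
| BCa, ABC | $(\log n)/(2\tau)$ |
| percentile, basic | order $n^{1/6}$ |
| percentile-$t$ | order $n^{1/4}$ |
| $j$-fold percentile-$t$ | order at least $n^{1/2-1/(j+3)}$, and exactly this if $c_j\ne0$ |

The first entry is Wood's breakdown point, including the constant. Its cause here is that one large observation inflates $a$, which shortens the interval on its lower side.

### 3.2. The Weibull case

For a Weibull law of shape $\nu<6/5$, the lower BCa and ABC limits break down at order $n^{3\nu/(12+2\nu)}$. When $\nu<3/4$ this is earlier than the order $n^{1/6}$ of the uncorrected percentile limit. For the exponential distribution the order is $n^{3/14}$. Thus BCa and ABC can fail before the percentile-$t$ method even when the moment generating function is finite near the origin.

### 3.3. Regularly varying tails

For the $t$ distribution with $\nu>4$ degrees of freedom, BCa and ABC break down at $\{(\nu-2)\log n\}^{1/2}$, which is again Wood's point. In contrast, Theorem 2.1(i) gives $\rho_j\to1$ for $z=o(n^{1/2-1/\nu})$ once $j>\nu-3$.

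Now let $P(X<-x)\sim Cx^{-\nu}$ with $2<\nu<j+3$, and let $X$ be bounded above. Theorem 2.1(iii) gives
$$\log\rho_j=\Big\{C\nu\int_0^\infty\psi_j(-u)u^{-\nu-1}\,du+o(1)\Big\}n\theta^\nu+o(1).$$
The integral is positive, because $\psi_j(u)>0$ for $u<0$. This is clear for $u\le-1$. For $-1<u<0$, the map $g\mapsto g+1+u-e^g$ is increasing on $g<0$ and fixes $\log(1+u)$, so $\log(1+u)<g_j(u)<0$ by induction. Hence further iteration cannot move the breakdown beyond order $n^{1/2-1/\nu}$.

## 4. Auxiliary results

We work on the scale $u=\theta X$ and allow the law of $u$ to depend on $n$. The letters $C$ and $c$ denote positive constants. Call a sequence of laws *regular* if
$$nEu=o(1),\qquad nE[u^2;|u|\le1]\sim z^2,\qquad nE\min(|u|^3,|u|)=o(z^2).$$
The law of $\theta X$ is regular when $X^2$ is uniformly integrable. For regular laws and bounded $a_n,b_n$,
$$|f_n(u)-a_nu-b_nu^21_{\{|u|\le1\}}|\le C\min(|u|^3,|u|)\quad\Longrightarrow\quad nEf_n(u)=\{b_n+o(1)\}z^2. \tag{4.1}$$
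In particular, if $x\asymp z$, then $(x/z)u$ is regular with $x$ in place of $z$.

An entry of a sample $v$ is an *outlier* if $|v_i|>1$. Let $k$ be the number of outliers. Let $S_+$ and $S_-$ be the sums of the absolute values of the positive and the negative outliers, and let $S_{\rm in},V_{\rm in}$ refer to the remaining entries. A non-random sequence of samples is *ordinary* if
$$S_{\rm in}=O(z^2),\qquad V_{\rm in}^2\sim z^2,\qquad \sum\min(|v_i|^3,1)=o(z^2).$$
Then $k=o(z^2)$, but the outliers may have any size. By the Cauchy–Schwarz inequality,
$$R\le S_{\rm in}/V+\sqrt k. \tag{4.2}$$
A sequence is *central* if it lies in $\Omega(\eta_n)$ for some $\eta_n\to0$, where
$$\Omega(\eta)=\Big\{v:\ |S-z^2|+|V^2-z^2|+\sum\min(|v_i|^3,v_i^2)\le\eta z^2\Big\}.$$
Central sequences are ordinary. An estimate that holds along every sequence drawn from given sets holds uniformly on those sets, and we use this without comment.

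**Lemma 4.1.** *Consider a random sample from a regular sequence of laws.*

*(a) For each $K$ there are sets $E_n$, all of whose sequences are ordinary, with $P(E_n^c)\le e^{-Kz^2}$ for large $n$.*

*(b) Given positive $\delta_n\to0$, there is $\eta_n\to0$ such that $P\{R\ge(1-\delta_n)z,\ \Omega(\eta_n)^c\}\le e^{-(1/2+\delta_n)z^2}$ for large $n$.*

*Proof.* By (4.1), at each fixed real $y$ the cumulant generating functions of $S_{\rm in}$, $V_{\rm in}^2$ and $\sum\min(|u_i|^3,1)$ are $\{y^2/2+o(1)\}z^2$, $\{y+o(1)\}z^2$ and $o(z^2)$. Chernoff's inequality and a diagonal argument give (a).

Fix $\eta>0$ and a small $c>0$. Chernoff's inequality also gives $P\{S_{\rm in}>(1+2c)z^2\}\le e^{-\{1/2+2c+o(1)\}z^2}$. If an ordinary sample has $S_{\rm in}\le(1+2c)z^2$ and $R\ge(1-c)z$, then (4.2) yields
$$V\le\Big\{\frac{1+2c}{1-c}+o(1)\Big\}z,\qquad S_{\rm in}\ge\{1-c-o(1)\}z^2.$$
The squares of the outliers then sum to at most $Ccz^2$, so the sample lies in $\Omega(\eta)$ if $c$ is small enough. Thus $P\{R\ge(1-c)z,\Omega(\eta)^c\}\le e^{-(1/2+c)z^2}$ eventually. Now let $\eta\to0$ slowly. □

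The next lemma is the last step of Cramér's tilting argument, with a quadratic perturbation. For self-normalized sums, the tilt $e^{u-u^2/2}$ and the removal of such a perturbation appear in Shao (1999) and Jing *et al.* (2003).

**Lemma 4.2.** *For each $n$ let $(A_i,B_i)$, $i\le n$, be independent, identically distributed and centred, with $A_i$ real and $B_i$ of fixed dimension. Suppose that*
$$nEA_1^2\sim z^2,\qquad nE|A_1|^3=o(z^2),\qquad nE(|B_1|^2e^{c|B_1|})=o(z^2).$$
*Put $A=\sum A_i$ and $B=z^{-1}\sum B_i$. Let $\Delta$ be a random variable and $\Omega$ an event with $P(\Omega^c)=o(1/z)$. Suppose that $|B|\le\eta_nz$ and $|\Delta|\le\eta_n+C|B|^2$ on $\Omega$, where $\eta_n\to0$. Then*
$$E[e^{-A};\ A\ge\Delta,\ \Omega]\sim(z\sqrt{2\pi})^{-1}.$$

*Proof.* The Berry–Esseen error for $A$ is $o(1/z)$. Hence
$$E[e^{-A};A\ge0]=\int_0^\infty e^{-x}P(0\le A\le x)\,dx\sim(z\sqrt{2\pi})^{-1},$$
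and restricting to $\Omega$ changes this by $o(1/z)$. It remains to show that $E[e^{|\Delta|};|A|\le|\Delta|,\Omega]=o(1/z)$.

Split the sample into halves, so that $B=B'+B''$. Put $D'=\eta_n+4C\min(|B'|,\eta_nz)^2$ and define $D''$ likewise. On $\Omega$ we have $|\Delta|\le\max(D',D'')$. Conditioning on the first half and applying the Berry–Esseen theorem to the second,
$$E[e^{D'};|A|\le D']\le z^{-1}E[\{CD'+o(1)\}e^{D'}].$$
Each coordinate of $B'$ has moment generating function at most $e^{o(1)y^2}$ for $|y|\le cz$. So $B'\to0$ in probability and, for every fixed $K$, $P(|B'|>x)\le Ce^{-Kx^2}$ for $x\le\eta_nz$ and large $n$. Thus $Ee^{2D'}$ is bounded, and the last display is $o(1/z)$ by uniform integrability. The same holds for $D''$. □

We next construct a rate function which depends on finitely many truncated moments. Fix an integer $q\ge2$ and a smooth $\omega:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put
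$$f_0(u)=u^2,\quad f_1(u)=u,\quad f_l(u)=u^l\omega(u)\ \ (2\le l\le q),\quad r(u)=\min(|u|^{q+1},|u|).$$
With $f=(f_0,\dots,f_q)$, describe a sample by $s=z^{-2}\sum f(v_i)$. Describe a law by $m=(\theta^2,m_2,\dots,m_q)$, where $m_l=z^{-2}nEf_l(u)$. Central samples have $s\to s^\circ=(1,1,1,0,\dots,0)$, and regular laws have $m\to m^\circ=(0,1,0,\dots,0)$.

For $\xi\in\mathbb R^{q+1}$, let $H_l(\xi)$ be the coefficient of $u^l$ in the Taylor series of $e^{\xi\cdot f(u)}$ at zero, and set
$$\kappa(\xi,m)=\theta^{-2}\log\Big\{1+\theta^2\sum_{l=2}^qH_l(\xi)m_l\Big\}.$$
This function extends smoothly to $\theta^2=0$.

Call a function $\Psi(s,m)$, smooth near $(s^\circ,m^\circ)$, *admissible* if it equals $s_1^2/(2s_0)$ whenever $\theta^2=0$ and $s_l=m_l=0$ for all $l\ge3$. Its gradient $\xi^\circ=\nabla_s\Psi(s^\circ,m^\circ)$ begins $(-\frac12,1,0)$. The critical points of $\xi\cdot s-\kappa(\xi,m)-\tau\{\Psi(s,m)-t\}$ satisfy
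$$s=\nabla_\xi\kappa,\qquad \xi=\tau\nabla_s\Psi,\qquad \Psi=t. \tag{4.3}$$

At $(t,m)=(\frac12,m^\circ)$ we have $\kappa=\xi_0+\xi_2+\xi_1^2/2$, and $(s^\circ,\xi^\circ,1)$ solves (4.3). This solution is non-degenerate. Indeed, in the linearized system the first and third equations force $ds=0$ and $d\xi_1=0$, and the second then forces $d\tau=0$ and $d\xi=0$. So (4.3) has a smooth local solution in $(t,m)$.

Define the *rate function* of $\Psi$ as $\Xi(t,m)=\xi\cdot s-\kappa$, evaluated at this solution. Since $\Xi$ is a critical value, its derivative with respect to any parameter is
$$\partial\Xi=\tau(\partial t-\partial\Psi)-\partial\kappa, \tag{4.4}$$
with $s$ and $\xi$ held fixed on the right. When $\theta^2=m_3=\dots=m_q=0$, direct solution gives
$$\tau=1,\quad \xi_1=(2t/m_2)^{1/2},\quad \xi_0=-\xi_1^2/2,\quad s_1=m_2\xi_1,\quad \Xi=t. \tag{4.5}$$

**Proposition 4.1.** *Let $\Psi$ be admissible and let $|\varphi|\le Cr$, where $\varphi$ may depend on $n$. Suppose that a statistic $Y$ satisfies $Y\le R_+^2/2+o(z^2)$ along ordinary sequences, and*
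$$Y=z^2\Psi(s,m)+\sum\varphi(v_i)+o\Big\{1+\sum r(v_i)\Big\} \tag{4.6}$$
*along central sequences. Put*
$$\chi=e^{\xi^\circ\cdot f+\varphi}-1-u-\sum_{l=2}^qH_l(\xi^\circ)f_l.$$
*Then, for a regular sequence of laws with $\varepsilon=nEr(u)$, and for $t\to\frac12$,*
$$\log\{z\sqrt{2\pi}\,P(Y\ge z^2t)\}=-z^2\Xi(t,m)+nE\chi(u)+o(1+\varepsilon).$$

*Proof.* We first restrict to $\Omega=\Omega(\eta_n)$, with $\eta_n\to0$ slowly. There $Y$ lies between two statistics of the form $z^2\Psi+\sum\varphi_n(u_i)+\delta_n$, where $\varphi_n=\varphi+\delta_nr$ and $\delta_n\to0$ has either sign. It suffices to treat these.

Append $\varphi_n$ to $f$ as a last coordinate, and add the corresponding coordinate of $s$ to $\Psi$. Leave $\kappa$ unchanged. System (4.3) remains non-degenerate with the same critical value, the new coordinates of $s$ and $\xi$ being $0$ and $\tau$.

Let $\chi_\xi=e^{\xi\cdot f}-1-\xi_1u-\sum_{l=2}^qH_l(\xi)f_l$. Near the solution $\xi_0<0$, so $\chi_\xi$ and its first two derivatives in $\xi$ are uniformly $O(r)$. The true scaled cumulant generating function $\kappa_n(\xi)=z^{-2}n\log Ee^{\xi\cdot f(u)}$ therefore satisfies
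$$z^2(\kappa_n-\kappa)=nE\chi_\xi+o(1+\varepsilon).$$
Moreover, $\kappa_n-\kappa$ and its first two derivatives are $O(\varepsilon')$, where $\varepsilon'=(1+\varepsilon)/z^2\to0$.

Hence (4.3), with $\kappa_n$ in place of $\kappa$, has a solution $(\tilde s,\tilde\xi,\tilde\tau)$ within $O(\varepsilon')$ of the former one. Its critical value is $\Xi_n=\Xi-(\kappa_n-\kappa)(\xi)+O(\varepsilon'^2)$. Since $\chi_\xi-\chi=o(r)$ at the solution,
$$z^2\Xi_n=z^2\Xi-nE\chi+o(1+\varepsilon). \tag{4.7}$$

Tilt the law of $u$ by $e^{\tilde\xi\cdot f}$, and write $\tilde E$ for the new expectation. Then $\tilde Es=\tilde s$. With $A=z^2\tilde\xi\cdot(s-\tilde s)$, the required probability is
$$e^{-z^2\Xi_n}\tilde E[e^{-A};\ \Psi(s,m)\ge t-\delta_n/z^2,\ \Omega].$$
Let $s'$ be $s$ with $s_1$ omitted. As $\partial\Psi/\partial s_1$ is near one, on $\Omega$ the inequality bounds $s_1$ below by a smooth function of $s'$ and of the level. Expanding that function at $(\tilde s',t)$ turns the inequality into $A\ge\Delta$, where $|\Delta|\le o(1)+C|B|^2$ and $B=z(s'-\tilde s')$. On $\Omega$ we have $|B|=o(z)$.

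Every coordinate of $f$ other than $f_1$ is $O(u^2)$, and $e^{\tilde\xi\cdot f}\le Ce^{-u^2/4}$. The moment conditions of Lemma 4.2 thus follow from (4.1), the centring constants being $O(\theta^2)$. Likewise, under the tilt the three sums defining $\Omega$ have variances $O(z^2)$ and means $z^2+o(z^2)$, $z^2+o(z^2)$ and $o(z^2)$. These estimates are uniform in $|\delta_n|\le1$. By Chebyshev's inequality, $\Omega^c$ has tilted probability $o(1/z)$ if $\eta_n\to0$ slowly enough. Lemma 4.2 and (4.7) now give the stated formula for $P(Y\ge z^2t,\Omega)$.

This probability is $e^{-z^2/2+o(z^2)}$. On ordinary samples, $Y\ge z^2t$ implies $R\ge\{1-o(1)\}z$. By Lemma 4.1, after enlarging $\eta_n$ if necessary, the contribution from $\Omega^c$ is negligible. □

Taking $Y=R_+^2/2$ and rescaling, we obtain for regular laws
$$P(R\ge x)=e^{-x^2/2+o(z^2)}\qquad(x\asymp z). \tag{4.8}$$

The next result deals with the outliers. It shows that, however large they are, they cannot make an iterated $p$-value spuriously small.

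**Lemma 4.3.** *For each fixed $j$, $-\log p_j=R_+^2/2+o(z^2)$ along every ordinary sequence.*

*Proof.* The case $j=0$ is immediate. Assume the result for all $l<j$ and all sequences $z\to\infty$ with $z=o(\sqrt n)$. It has two consequences for $l<j$.

(A) For regular laws and $0\le y=O(z^2)$, we have $P(-\log p_l\ge y)=e^{-y+o(z^2)}$. This follows from Lemma 4.1(a) and (4.8), using monotonicity in $y$ when $y=o(z^2)$.

(B) Suppose that $N\to\infty$, and that a sequence of non-constant samples has $T\ge c\sqrt N$ and $\sum(v_i-\bar v)^2\ge cN\max(v_i-\bar v)^2$. Then $-\log p_l$ eventually exceeds any given sequence $y=o(N)$. To see this, choose $x\to\infty$ with $y=o(x^2)$ and $x^2=o(N)$. Rescale so that $\sum(v_i-\bar v)^2=x^2$, and shift downwards until $S=x^2$. This cannot decrease $p_l$. The new sample is ordinary with $x$ in place of $z$, and it has $R\sim x$.

Now take an ordinary sequence. By passing to subsequences, we need consider only three cases.

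*Case 1: $S_++S_-=o(z^2)$.* Here $\bar v=O(\theta^2)$ and the empirical law of the $v_i-\bar v$ is regular. Apply (A) to it with $y=-\log p_{j-1}(v)$.

In the other two cases $S_++S_-\ge cz^2$. Then $V\ge cz^2/\sqrt k$, so $R_+=o(z)$ by (4.2). We must show that $-\log p_j=o(z^2)$.

*Case 2: $S_-\ge2S_+$.* A resample avoids all outliers with probability at least $e^{-2k}$. Given this, Chebyshev's inequality shows that, with probability tending to one,
$$\sum(v_i^*-\bar v)=S_--S_++o(z^2)\ge cz^2/4,\qquad \sum(v_i^*-\bar v^*)^2\sim z^2.$$
Since $-\log p_{j-1}(v)=o(z^2)$, statement (B) with $N=z^2$ gives $p_{j-1}(v^*-\bar v)\le p_{j-1}(v)$ for these resamples. Thus $p_j\ge e^{-2k}/2$.

*Case 3: $S_-<2S_+$.* Order the positive outliers as $a_1\ge a_2\ge\cdots$. Choose $i$ to maximize $i^{3/4}a_i$, and put $b=a_i$. Then $a_l\le b(i/l)^{3/4}$ for every $l$. In particular the *band* of entries $a_l$ with $i/2\le l\le i$ has at least $i/2$ members, all in $[b,2b]$.

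Put $\Lambda=z^2/i\to\infty$ and $J=i\Lambda^{1/4}$. Summing the bound on $a_l$, and using $V^2\ge ib^2$, gives
$$S_++S_-+z^2=O(bJ),\qquad R_+^2=O(i\Lambda^{1/2}).$$
Fix $\frac12<\beta_0<\dots<\beta_j<1$, and put $N_l=\lceil i\Lambda^{\beta_l}\rceil=o(z^2)$. We show that $-\log p_l(v)=o(N_l)$ for $l\le j$. This holds for $l=0$. Suppose it holds for some $l<j$, and write $N=N_l$.

Consider resamples with exactly $N$ draws from the band, and all other draws from the entries outside the band with modulus at most $2b$. Only $O(J)$ entries are excluded from the latter set, and $J=o(N)$. So these resamples have probability at least
$$\binom nN\Big(\frac i{2n}\Big)^Ne^{-O(J)}\ge e^{-O(N\log\Lambda)}.$$
Given this event, the sum of the other draws has mean $O(bJ)$, and their sum of squares has mean $O(b^2J)$. With conditional probability tending to one, therefore,
$$\sum(v_\cdot^*-\bar v)\ge bN/2,\qquad \sum(v_\cdot^*-\bar v^*)^2\asymp b^2N,\qquad \max|v_\cdot^*-\bar v^*|\le4b.$$
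By (B), $p_l(v^*-\bar v)\le p_l(v)$ for these resamples. Hence $-\log p_{l+1}(v)=O(N_l\log\Lambda)=o(N_{l+1})$. □

For the last lemma write $U_3=\sum v_i^3$ and $U_4=\sum v_i^4$, so that $U_3^2\le V^2U_4$.

**Lemma 4.4.** *Let $z=o(n^{1/4})$. Take an ordinary sequence of samples of size $n+O(z^2)$ with no outliers, and let $S^*$ be the sum of $n+O(z^2)$ independent draws from the sample. If $b\asymp z^2$, then $P^*\{\pm(S^*-S)\ge b\}=1-\Phi(w)$, where $w>0$ and*
$$\frac{w^2}2=\frac{b^2}{2V^2}\mp\frac{b^3U_3}{6V^6}+O(U_4)+o(1).$$

*Proof.* By symmetry take the upper sign. For bounded $y$, the cumulant generating function of $S^*-S$ is
$$K(y)=y^2V^2/2+y^3U_3/6+O(U_4)+O(z^4/n).$$
By convexity, $yb-K(y)$ is maximized at some $y\sim b/z^2$. Completing the square shows that the maximum is $b^2/(2V^2)-b^3U_3/(6V^6)+O(U_3^2/z^2+U_4)+o(1)$. Tilt by this $y$ and apply Lemma 4.2 with $\Delta=0$ and $yz$ in place of $z$. The probability is asymptotic to $e^{K(y)-yb}/(yz\sqrt{2\pi})$, and Mills's ratio completes the proof. □

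## 5. Proofs of theorems

### Proof of Theorem 2.1

*Step 1: expansion of the $p$-values.* Fix $q\ge2$ and put $Y_j=-\log(z\sqrt{2\pi}\,p_j)$. By Lemma 4.3, $Y_j$ satisfies the first hypothesis of Proposition 4.1. We prove by induction that it satisfies (4.6), with an admissible $\Psi_j$ depending on $m$ only through $\theta^2$, and a fixed smooth $\varphi_j$ such that
$$\varphi_j(0)=0,\qquad|\varphi_j'(u)|\le C\min(|u|^q,1). \tag{5.1}$$
We also prove that $\xi_j^\circ\cdot f+\varphi_j=g_j$, where $\xi^\circ_j$ is the gradient of $\Psi_j$ at the base point. For $j=0$, take $\Psi_0=s_1^2/(2s_0)$ and $\varphi_0=0$.

Assume the claim for $j$, and let $\Xi_j$ and $\chi_j$ be as in Proposition 4.1. Then $\chi_j$ also satisfies (5.1). Along a central sequence, $\bar v=\theta^2s_1$ and the empirical law of the $v_i-\bar v$ is regular. Jensen's inequality gives $n\theta^{q+1}\le C\sum r(v_i)$. Treating $|v_i|\ge\theta$ and $|v_i|<\theta$ separately, we find
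$$\sum|\chi_j(v_i-\bar v)-\chi_j(v_i)|\le C\theta\sum r(v_i)+Cn\theta^{q+2}=o\Big\{\sum r(v_i)\Big\}.$$
The same holds with $r$ in place of $\chi_j$.

By binomial expansion, the moment vector $\hat m$ of the centred empirical law is $M+o\{z^{-2}\sum r(v_i)\}$, where $M=(\theta^2,M_2,\dots,M_q)$ and
$$M_l=\sum_{i=1}^l\binom li(-\theta^2s_1)^{l-i}s_i+\theta^{2l-2}(-s_1)^l.$$
Apply Proposition 4.1 to this law with $t=Y_j(v)/z^2\to\frac12$. The probability in that proposition is exactly $p_{j+1}(v)$. Since $\partial_t\Xi_j\to1$,
$$Y_{j+1}=z^2\Xi_j(\Psi_j,M)+\sum(\varphi_j-\chi_j)(v_i)+o\Big\{1+\sum r(v_i)\Big\}.$$
So we take $\varphi_{j+1}=\varphi_j-\chi_j$ and $\Psi_{j+1}=\Xi_j(\Psi_j,M)$, which is admissible by (4.5). By (4.4), at the base point
$$\partial\Xi_j/\partial m_l=-H_l(\xi_j^\circ). \tag{5.2}$$
Hence $\xi_{j+1}^\circ\cdot f+\varphi_{j+1}=g_j-\sum H_l(\xi^\circ_j)f_l-\chi_j=g_j-\psi_j$. This completes the induction.

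Now apply Proposition 4.1 to the law of $\theta X$, with $z^2t=-\log(z\sqrt{2\pi}\,\alpha)$. Writing $e_j=\Xi_j-t$, we obtain
$$\log\rho_j=-z^2e_j(t,m)+nE\chi_j(\theta X)+o(1+\varepsilon_{q+1}). \tag{5.3}$$

*Step 2: each iteration gains an order.* Give $\theta^2$ weight 2 and $m_l$ weight $l-2$. Write $O_w$ for a finite sum of smooth functions of $(t,m)$, each multiplied by a monomial in $\theta^2,m_3,\dots,m_q$ of weight at least $w$. Differentiation in $m_l$ lowers $w$ by at most $l-2$. We claim that
$$e_j=O_{j+1}. \tag{5.4}$$
For $j=0$ this follows from (4.5).

For $0\le a\le1$, put $m^a=(1-a)m+aM$ and consider the admissible function $\Xi_j(\Psi_j,m^a)$. At $a=1$ its rate function is $\Xi_{j+1}$. At $a=0$ its rate function is $t$. Indeed, if $\Xi_j(t',m)=t$, then the solution of (4.3) for $(\Psi_j,t')$ solves the new system after $\tau$ is rescaled. Therefore, by (4.4),
$$e_{j+1}(t,m)=-\int_0^1\tau\sum_{l=2}^q\frac{\partial e_j}{\partial m_l}(\Psi_j,m^a)\,(M_l-m_l)\,da, \tag{5.5}$$
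where the integrand is evaluated at the solution of (4.3) for the given $a$.

The equation $s=\nabla\kappa$ gives $s_l=m_l+\xi_1m_{l+1}+O_l$ for $l\ge2$, with the convention $m_{q+1}=0$. Together with (4.5), and with $m_1=0$, this yields
$$M_l-m_l=(2t/m_2)^{1/2}(m_{l+1}-l\theta^2m_2m_{l-1})+O_l. \tag{5.6}$$
In particular $M_l-m_l=O_{l-1}$. If $e_j=O_{j+1}$, every term of (5.5) is thus $O_{j+2}$. This proves (5.4).

To find the leading term, put $\tilde\gamma_l=\theta^{2-l}m_l/m_2^{l/2}$. We claim that, for $q\ge j+3$,
$$e_j=-(2t)^{(j+3)/2}\theta^{j+1}c_j(\tilde\gamma)+O_{j+2}. \tag{5.7}$$
For $j=0$, (4.4) and (4.5) give $\partial e_0/\partial m_3=-H_3=\xi_1^3/3$ when $\theta^2=m_3=\dots=m_q=0$, as required. For the inductive step, note that $\tau=1+O_1$ and $\Psi_j=t+O_1$ in (5.5). So the leading part of $e_{j+1}$ is minus the derivative of the leading part of $e_j$ in the direction displayed in (5.6). The derivative of $\tilde\gamma_l$ in that direction is
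$$(2t)^{1/2}\theta\,(\tilde\gamma_{l+1}-l\tilde\gamma_{l-1}-\tfrac12l\tilde\gamma_3\tilde\gamma_l).$$
This gives $c_{j+1}=-Dc_j$ and proves (5.7).

*Step 3: conclusion.* For (i), take $q=j+2$ and put $\delta=(\varepsilon_{j+3}/z^2)^{1/(j+1)}$. The inequalities of Jensen and Hölder give $\theta\le C\delta$ and $|m_l|\le C\delta^{l-2}$. By (5.4), $z^2|e_j|\le C\varepsilon_{j+3}$. Since $|\chi_j|\le Cr$, part (i) follows from (5.3).

For (iii), keep $q=j+2$. As $E|X|^{j+3}=\infty$, we have $\theta=o(\delta)$. For $3\le l\le q$ and fixed $K$, Hölder's inequality gives
$$|m_l|\le(K\theta)^{l-2}+C\{E[X^2;|X|>K]\}^{1/(j+1)}\delta^{l-2}.$$
Hence $m_l=o(\delta^{l-2})$ and $z^2e_j=o(\varepsilon_{j+3})$. By (5.2) and (5.4), $H_l(\xi_j^\circ)=0$ for $2\le l\le q$. Thus $\chi_j=\psi_j$, and (iii) follows.

For (ii), take $q=j+3$. Dominated convergence gives $m_l=\theta^{l-2}\{\gamma_l+o(1)\}$ and $\varepsilon_{j+4}=o(n\theta^{j+3})$. Insert (5.7) in (5.3). □

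### Proof of Theorems 2.2 and 2.3

Put $u_i=\theta X_i$, and let $d=0$ for the percentile and basic limits. Define a statistic $W$ and a constant $\beta_0$ as follows:

- for the percentile and BCa limits, $1-\Phi(W)=P^*(S^*\le0)$ and $\beta_0=1/6$;
- for the basic limit, $1-\Phi(W)=P^*(S^*\ge2S)$ and $\beta_0=-1/6$;
- for the ABC limit, $W=T$ and $\beta_0=0$.

A miss occurs when $W$ passes a threshold. This threshold is $z$ if $d=0$, is $(z-z_0)/\{1+a(z-z_0)\}-z_0$ for BCa, and is $(z-a)/\{1+a(z-a)\}^2$ for ABC.

Let $\ell=\sum|u_i-\bar u|^3/\{\sum(u_i-\bar u)^2\}^{3/2}\le1$. The Berry–Esseen inequality for identically distributed summands holds with a constant below $0.48$ (Korolev and Shevtsova 2012). Hence $|\Phi(z_0)-\frac12|\le0.48\ell$, and $|z_0|+|a|\le C\ell$. When $\frac12\le1+az\le C$, the threshold is therefore $z(1+az)^{-d}+O(\ell)$.

*Step 1: a sample without outliers.* Let $u'$ be a random sample from the law of $u$ conditioned on $|u|\le1$, and use primes for its statistics. We generate the actual sample by replacing each entry of $u'$, independently with probability $P(|u|>1)$, by an independent outlier.

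Since $nEu^4\to0$, the expected number of outliers tends to zero. For the same reason, $n$ times the first four moments of $u_1'$ are $0$, $z^2$, $\gamma_3n\theta^3$ and $0$, each up to $o(1)$. By Lemma 4.1(a), we may assume that $u'$ is ordinary and $k=o(z^2)$.

Put $\beta=\beta_0+d/6$, and define
$$Y=\tfrac12R_+'^{\,2}+\beta R_+'^{\,3}U_3'/V'^3,\qquad \pi(x)=\{1-\Phi(x)\}\exp\{(\beta-\tfrac13)\gamma_3x^3/\sqrt n\}.$$
Note that $\beta=1/3$ for BCa and ABC. For fixed $C$, uniformly in $cz\le x\le z$,
$$P\{Y\pm CU_4'\ge x^2/2+o(1)\}\sim\pi(x). \tag{5.8}$$
To prove this, apply Proposition 4.1 to $(x/z)u'$, with $x$ in place of $z$, $q=3$ and $\Psi=s_1^2/(2s_0)+\beta s_1^3s_3/s_0^3$. Here $\varepsilon=o(1)$ and $H_3(\xi^\circ)=\beta-\frac13$. By (4.4) and (4.5), $x^2(\Xi-t)=-(\beta-\frac13)\gamma_3x^3/\sqrt n+o(1)$, which gives (5.8).

Suppose that $R'\asymp z$. Put $a'=U_3'/(6V'^3)$ and $A=6a'R'$, so that $A=o(1)$ and $A^2=O(U_4'/z^2)$. Up to errors $\{O(U_4')+o(1)\}/z$, we have
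$$W'=R'(1+\beta_0A),\qquad \sqrt{2Y}=R'(1+\beta A).$$
The first relation is Lemma 4.4 or, for ABC, the formula for $T$ in terms of $R$.

Let $\sigma\ge0$ be bounded and put $x=z(1+\sigma)^{-d}$. To the same accuracy,
$$W'-z(1+a'z+\sigma)^{-d}=\sqrt{2Y}-x+da'\{xz/(1+\sigma)-R'^2\}.$$
The term in braces is $x^2-2Y+O(\sigma z^2+|A|z^2)$. Consequently
$$W'-z(1+a'z+\sigma)^{-d}=\{1+o(1)\}(\sqrt{2Y}-x)+\frac{O(U_4')+o(1+\sigma z^2)}z. \tag{5.9}$$

If $k=0$, then $a=a'+o(z^{-3})$ and $\ell=o(1/z)$. There is no miss when $R'\le z/2$, by Lemma 4.4 and monotonicity in $b$, or directly for ABC. So (5.8) and (5.9), with $\sigma=0$, give
$$P(\text{miss},\ k=0)\sim\pi(z). \tag{5.10}$$

*Step 2: an upper bound when $k\ge1$.* With probability at least $e^{-Ck}$, a resample contains no outlier. With probability at least $e^{-Ck}$, it contains each outlier exactly twice. On these events the outliers cancel from the inequalities $S^*\le0$ and $S^*\ge2S$, respectively. Apply Lemma 4.4 to the remaining entries, whose power sums differ from those of $u'$ by $O(k)$. For the three methods other than ABC, we obtain
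$$W\le W'+C(k+U_4')/z\ \ \text{ if }R'\ge cz,\qquad W\le\{c+o(1)\}z\ \ \text{ if }R'\le cz. \tag{5.11}$$

When $d=0$, a miss therefore implies $Y+CU_4'\ge z^2/2-Ck$. By (5.8), its conditional probability given the outliers is at most $\pi(z)e^{Ck}$. Since $E[e^{Ck};k\ge1]\to0$, Theorem 2.2 follows from (5.10).

Now let $d\ge1$, so that $\pi(z)=\alpha$. Let $U_\pm$ be the sums of $|u_i|^3$ over the positive and the negative outliers, and let $c_*>1$ be the constant in Theorem 2.3(i). We claim that the conditional miss probability is at most
$$\alpha\exp\{Ck+c_*h(U_+^{1/3})\}. \tag{5.12}$$
For a large fixed $K$ this bound exceeds one when $U_+>Kz^2$, so assume $U_+\le Kz^2$. Then $S_+=o(z^2)$, and $S_+\le\delta U_++C_\delta k$ for every $\delta>0$. For ABC we have $R\le(S_{\rm in}+S_+)_+/V_{\rm in}$, so (5.11) holds with $k+S_+$ in place of $k$.

Suppose that $U_-/z^2\to\infty$. Then $n|\bar u|^3=o(U_-)$, so $\sum(u_i-\bar u)^3\sim-U_-$. Also $V^3\le C(z^3+\sqrt k\,U_-)$. Thus $az\to-\infty$ and there is no miss.

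We may therefore assume $U_-=O(z^2)$. By Hölder's inequality the squares of the outliers then sum to $o(z^2)$. Hence $\ell=O(1/z)$ and
$$6z^3(a-a')=\{1+o(1)\}U_+-\{1+o(1)\}U_-+O(k). \tag{5.13}$$
Omitting the term in $U_-$ can only lower the threshold. Combine (5.11) and (5.13) with (5.9), taking $\sigma=U_+/(6z^2)$. For any fixed $\delta>0$, a miss then implies
$$Y+CU_4'\ge z^2/2-h(U_+^{1/3})-\delta U_+-C_\delta k.$$
On $U_+\le Kz^2$ we have $h(U_+^{1/3})\asymp U_+$, and for small $\delta$ the right side is of exact order $z^2$. So (5.8) gives (5.12).

The function $y\mapsto h(y^{1/3})$ is concave and vanishes at zero, and hence is subadditive. Averaging (5.12) over the outliers gives
$$P(\text{miss},\ k\ge1)\le\alpha\big(\exp[e^C\{J_n(c_*)+nP(u<-1)\}]-1\big)+o(\alpha)=o(\alpha).$$
With (5.10), this proves Theorem 2.3(i).

*Step 3: a lower bound.* Let $c_*<1$ be the constant in Theorem 2.3(ii). Condition on there being exactly one outlier, with value $y>1$.

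First suppose that $y^3>Kz^2$, with $K\ge1$ large. Then
$$6a\ge\{1+o(1)\}y^3/(z^2+y^2)^{3/2},$$
so $az\ge K/7$. For BCa the threshold is at most $8z/K$, and $W\ge W'$ because raising an observation cannot increase $P^*(S^*\le0)$. For ABC, suppose that $R'>0$. If $y\le z$, the threshold is at most $50z/K^2$ and $T\ge R'/2$. If $y>z$, the threshold is $O(1/z)$ and $T\ge1/2$.

In every case a miss occurs when $R'\ge100z/K$. By (4.8), for $K$ large enough its probability exceeds $\alpha e^{c_*z^2/2}\ge\alpha e^{c_*h(y)}$.

Next suppose that $y^3\le Kz^2$. For both methods $W\ge W'-Cy^2/z$. By (5.9) and (5.13), a miss occurs whenever
$$Y-CU_4'\ge z^2/2-h(y)+Cy^2+o(y^3).$$
Here $h(y)\asymp y^3$, so the right side is at most $z^2/2-c_*h(y)$ once $y$ exceeds a constant $y_0$. By (5.8), the miss probability is then at least $\frac12\alpha e^{c_*h(y)}$.

Values $1<y\le y_0$ contribute $o(1)$ to $J_n(c_*)$, and $P(|u|\le1)^{n-1}\to1$. Integrating over $y$ gives $\rho\ge\{\frac12+o(1)\}J_n(c_*)-o(1)\to\infty$. □

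## 6. Discussion

Methods with the same Edgeworth order can have very different ranges of relative accuracy. Prepivoting preserves the resistance of the studentized mean to outliers (Lemma 4.3), and each round removes one term of the error series. An analytic skewness correction removes the first term too, but it lets a single observation contribute as much as $h(\theta X_i)$ to the apparent evidence. This is why Wood's breakdown reappears for BCa and ABC.

The results are asymptotic, with $j$ fixed and without Monte Carlo error. The constants can be large: $c_1$ is about 18 for the lognormal law with $\tau=1$. The ordering in Section 3.1 need not, therefore, describe small samples. We have not treated statistics other than the mean, or determined the behaviour of BCa and ABC when $z\sim\lambda_n$.

## References

Beran, R. (1987) Prepivoting to reduce level error of confidence sets. *Biometrika*, **74**, 457–468.

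Delaigle, A., Hall, P. and Jin, J. (2011) Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. *J. Roy. Statist. Soc. Ser. B*, **73**, 283–301.

DiCiccio, T.J. and Efron, B. (1992) More accurate confidence intervals in exponential families. *Biometrika*, **79**, 231–245.

Efron, B. (1987) Better bootstrap confidence intervals. *J. Amer. Statist. Assoc.*, **82**, 171–185.

Fan, J., Hall, P. and Yao, Q. (2007) To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.*, **102**, 1282–1288.

Hall, P. (1988) Theoretical comparison of bootstrap confidence intervals. *Ann. Statist.*, **16**, 927–985.

Hall, P. (1990) On the relative performance of bootstrap and Edgeworth approximations of a distribution function. *J. Multivariate Anal.*, **35**, 108–129.

Hall, P. (1992) *The Bootstrap and Edgeworth Expansion*. New York: Springer-Verlag.

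Hall, P. and Martin, M.A. (1988) On bootstrap resampling and iteration. *Biometrika*, **75**, 661–671.

Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003) Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.*, **31**, 2167–2215.

Korolev, V. and Shevtsova, I. (2012) An improvement of the Berry–Esseen inequality with applications to Poisson and mixed Poisson random sums. *Scand. Actuar. J.*, **2012**, 81–105.

Liu, W. and Shao, Q.-M. (2014) Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.*, **42**, 2003–2025.

Mykland, P.A. (1999) Bartlett identities and large deviations in likelihood theory. *Ann. Statist.*, **27**, 1105–1117.

Robinson, J. and Skovgaard, I.M. (1998) Bounds for probabilities of small relative errors for empirical saddlepoint and bootstrap tail approximations. *Ann. Statist.*, **26**, 2369–2394.

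Shao, Q.-M. (1999) A Cramér type large deviation result for Student's $t$-statistic. *J. Theoret. Probab.*, **12**, 385–398.

Wang, Q. (2005) Limit theorems for self-normalized large deviation. *Electron. J. Probab.*, **10**, 1260–1285.

Wood, A.T.A. (2000) Bootstrap relative errors and sub-exponential distributions. *Bernoulli*, **6**, 809–834.
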